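# Frequent Directions for Moment Tensors of Every Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Streaming coresets for tensor factorization replace the moment tensor $\mathcal T=\sum_i a_i^{\otimes p}$ by that of a weighted subset of the input. We ask how many rank-one terms are needed if the summary may contain new vectors. For matrices, Frequent Directions shows that $1/\epsilon$ new vectors do the work of $1/\epsilon^2$ sampled ones. We prove that this holds for every order $p$.

For spectral error $\epsilon\sum_i\|a_i\|^p$, we give a deterministic one-pass algorithm that keeps $\tilde O(1/\epsilon)$ vectors, using a rank-one approximation subroutine. We also give a randomized polynomial-time sketch of $O_p(d/\epsilon)$ words, and a linear sketch with the tail bound of Frequent Directions. For error $\epsilon\sum_i|a_i^Tx|^p$ in every contraction, we show that the optimal number of terms is $\Theta_p(\min\{d^{p/2}/\epsilon,\,d^{p-1}\})$, and we obtain $\tilde O(d^{p/2}/\epsilon)$ terms in a stream.

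## 1 Introduction

Suppose the rows $a_1,\dots,a_n$ of $A\in\mathbb R^{n\times d}$ arrive one at a time and we can store only $\ell$ vectors. Sampling $\ell$ rows preserves $A^TA$ up to spectral error about $\|A\|_F^2/\sqrt\ell$. Frequent Directions [1, 2] stores $\ell$ vectors of its own making. Its error is at most $\|A-A_k\|_F^2/(\ell-k)$ for every $k<\ell$, where $A_k$ is the best rank-$k$ approximation. Allowing new vectors therefore squares the rate.

Learning a latent variable model calls for a higher moment, $\mathcal T=\sum_i a_i^{\otimes p}$ [3]. Write $\mathcal T(x)=\sum_i(a_i^Tx)^p$ for its contraction with $x$. Chhaya, Choudhari, Dasgupta and Shit [4] select and rescale rows from the stream so that their moment tensor $\hat{\mathcal T}$ satisfies

$$|\hat{\mathcal T}(x)-\mathcal T(x)|\le\epsilon\sum_i|a_i^Tx|^p \tag{1}$$

on a fixed query subspace. We require (1) for all $x\in\mathbb R^d$. We also study the analogue of the Frequent Directions guarantee,

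$$|\hat{\mathcal T}(x)-\mathcal T(x)|\le\epsilon W\|x\|^p\quad\text{for all }x,\qquad W=\sum_i\|a_i\|^p. \tag{2}$$

The tensor power method only evaluates contractions, so it does not need the terms of $\hat{\mathcal T}$ to be data points. This leads to our question: *how many rank-one terms does a streaming summary of $\mathcal T$ need if its vectors are unrestricted?*

Subsets cannot improve on $1/\epsilon^2$ in high dimension. Take $a_i=(e_0+e_i)/\sqrt2$ and omit a set $J$ of at least half the rows. The error tensor takes the value $2^{-p/2}\sqrt{|J|}$ at $(e_0,\dots,e_0,\mathbf 1_J/\sqrt{|J|})$, which exceeds $\epsilon W$ when $n<2^{-p-1}\epsilon^{-2}$. The matrix algorithm does not extend either, because it shrinks eigenvalues and a tensor generally has no orthogonal diagonalization. We show that the rate $1/\ell$ is nevertheless attainable.

**Table 1.** Earlier bounds (first five rows) and new bounds. Logarithms and constants depending on $p$ are omitted. Space includes the summary.

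| Algorithm | Guarantee | Terms | Space in words | Polynomial time |
|---|---|---|---|---|
| Norm sampling | (2) | $\epsilon^{-2}$ | $d\epsilon^{-2}$ | yes |
| Discrepancy, unit rows [5] | (2) | $\sqrt d\,\epsilon^{-1}$ | $d^{3/2}\epsilon^{-1}$ | yes |
| [2] on $a_i^{\otimes p/2}$, even $p$ | (2) | implicit | $d^{p/2}\epsilon^{-1}$ | yes |
| `KernelFilter`, even $p$ [4] | (1) | $d^{p/2+1}\epsilon^{-2}$ | $d^p+d^{p/2+2}\epsilon^{-2}$ | yes |
| Lewis weights, even $p$ [6] | (1) | $d^{p/2}\epsilon^{-2}$ | $d^{p/2+1}\epsilon^{-2}$ | yes |
| `TensorFD` | (2) | $\epsilon^{-1}$ | $d\epsilon^{-1}$ | given a search routine |
| `TensorFD` with `SliceSearch` | (2) | $\epsilon^{-2+2/p}$ | $d\epsilon^{-2+2/p}$ | yes |
| `LewisFD` | (1) | $d^{p/2}\epsilon^{-1}$ | $d^{p/2+1}\epsilon^{-1}$ | given a search routine |
| `SampleSketch` | (2) | implicit | $d\epsilon^{-1}$ | yes |
| `TailSketch` | (2) and tail bound | $\epsilon^{-1}$ | $d\epsilon^{-1}$ | updates only |
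| `KernelPatch` | (2) | $\epsilon^{-4/3}$ | $d\epsilon^{-2}$ | yes |

**Our Contributions:**

- A sum of $N$ unit rank-one tensors can be halved with constant spectral error, in any order and dimension, if a small fraction of new terms is allowed (Lemma 4.3). This gives deterministic streaming algorithms with $\tilde O(1/\epsilon)$ terms for (2) and $\tilde O(d^{p/2}/\epsilon)$ terms for (1) (Theorems 4.4 and 4.5).
- A randomized polynomial-time algorithm achieves (2) in $O_p(d/\epsilon)$ words (Theorem 4.6).
- A linear sketch of $O_p(d\ell)$ words has the tail bound of Frequent Directions, up to a constant, for every order (Theorem 4.7).
- The term counts are optimal up to logarithms, and so is the space, until they reach the trivial bounds $d^{p-1}$ and $d^p$. Offline, the term counts are optimal up to constants (Theorem 4.9).

To list the optimal number of terms explicitly, we need a subroutine that approximates the spectral norm within a factor of two. No polynomial-time one is known for $p\ge3$. In polynomial time we can list $\tilde O(\epsilon^{-4/3})$ terms, for every order (Theorem 4.8).

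Section 2 fixes notation and tools, and Section 3 reviews earlier work. Section 4 states the algorithms and their guarantees, Section 5 has the longer proofs, and Section 6 gives two applications.

## 2 Preliminaries

Throughout, $p\ge2$ is an integer, $0<\epsilon\le1/2$, and tensors are symmetric of order $p$. An upper bound $n\ge2$ on the stream length is known. A word holds a real number or logarithmically many bits. Polynomial time refers to fixed $p$.

We identify a tensor $\mathcal R$ with its multilinear form $\mathcal R(y_1,\dots,y_p)$ and with the polynomial $\mathcal R(x)=\langle\mathcal R,x^{\otimes p}\rangle$. Its spectral norm is $\|\mathcal R\|=\max_{\|x\|=1}|\mathcal R(x)|\le\|\mathcal R\|_F$.

Among all representations $\mathcal R=\sum_jc_jb_j^{\otimes p}$ with real $c_j$, the least number of terms is the *rank*. The least value of $\sum_j|c_j|\|b_j\|^p$ is the *nuclear norm* $\|\mathcal R\|_*$. For odd $p$ the coefficients can be absorbed into the vectors, so a summary is a plain list of vectors, as in [4]. For even $p$ each vector carries a sign. An *atom* is a tensor $\pm u^{\otimes p}$ with $\|u\|\le1$.

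**Nets.** Banach's theorem [7] states that $|\mathcal R(y_1,\dots,y_p)|\le\|\mathcal R\|\prod_i\|y_i\|$. Hence $\mathcal R(x)$ is $p\|\mathcal R\|$-Lipschitz on the unit ball. A $\frac1{2p}$-net of the sphere, which needs at most $(5p)^d$ points, therefore contains an $x$ with $|\mathcal R(x)|\ge\|\mathcal R\|/2$.

**Polarization.** For independent uniform signs $\sigma_i$,

$$\mathcal R(y_1,\dots,y_p)=\frac1{p!}\,\mathbb E\Big[\sigma_1\cdots\sigma_p\,\mathcal R\Big(\sum_i\sigma_iy_i\Big)\Big].\tag{3}$$

The scalar case shows that a product of $p$ linear forms has rank at most $2^p$. So every tensor has rank at most $2^pd^{p-1}$.

**Sampling** (Maurey, see [8]). Write $\mathcal T=W\,\mathbb E[t]$ for a random atom $t$, and let $\mathcal Y$ be $W$ times the average of $\ell$ independent copies. Then

$$\mathbb E\|\mathcal T-\mathcal Y\|_F^2\le W^2/\ell.\tag{4}$$

In a stream, $\ell$ reservoirs that each pick row $i$ with probability $\|a_i\|^p/W$ produce $\mathcal Y$. Offline, $W$ may be replaced by $\|\mathcal T\|_*$.

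We use the following published results.

**Theorem 2.1 (Sign patterns [9, 10, 11]).** For $K\ge v$, any $K$ real polynomials of degree at most $D$ in $v$ variables take at most $(8eDK/v)^v$ sign vectors in $\{-,0,+\}^K$. Consequently, a family of events defined by one polynomial inequality of degree $D\ge2$ in $v$ parameters has VC dimension $O(v\log D)$. With probability $0.999$, a set of $O(v\log D)$ independent samples estimates the probabilities of all these events within $1/24$.

**Theorem 2.2 (Sketches).** Fix vectors $y,z\in\mathbb R^{d^p}$.

(a) [12] Let $S$ have $m=O(\alpha^{-2}\log\frac1\delta)$ rows and $O(\log\frac1\delta)$-wise independent entries $\pm1/\sqrt m$. With probability $1-\delta$, $|\langle Sy,Sz\rangle-\langle y,z\rangle|\le\alpha\|y\|\|z\|$.

(b) [13] Pagh's TensorSketch with $m=O_p(\alpha^{-2})$ rows satisfies the same bound with probability $0.9$. It has a seed of $O_p(1)$ words, and $Sx^{\otimes p}$ takes $O_p(d+m\log m)$ time.

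**Theorem 2.3 (Gram–Schmidt walk [14]).** Given vectors $v_i$ of norm at most one, we can sample signs in polynomial time so that $\mathbb E\exp\langle\sum_i\sigma_iv_i,z\rangle\le\exp(20\|z\|^2)$ for all $z$.

**Theorem 2.4 (Ridge sampling [15]).** Let $\phi_1,\dots,\phi_N$ have norm at most one, and keep each independently with probability $q=\min\{1,C\lambda^{-1}\log(N/\delta)\}$. With probability $1-\delta$,

$$\sum_i\phi_i\phi_i^T+\lambda I\preceq2\Big(q^{-1}\sum_{i\text{ kept}}\phi_i\phi_i^T+\lambda I\Big).$$

In particular, $\sum_i\langle\phi_i,z\rangle^2\le\lambda\|z\|^2$ for every $z$ orthogonal to the kept vectors.

**Theorem 2.5 (Random signs [16]).** A uniform $V\in\{\pm1\}^{m\times d}$ satisfies $\mathbb E\max_{\|x\|=1}\|Vx\|_p\le C_p\max\{m^{1/p},\sqrt d\}$.

**Theorem 2.6 (Lewis [17]).** If $A$ has rank $d$, there is $M\succ0$ such that the weights $w_i=(a_i^TM^{-1}a_i)^{p/2}$ satisfy $M=\sum_iw_i^{1-2/p}a_ia_i^T$ and $\sum_iw_i=d$.

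## 3 Related Work

Frequent Directions extends the Misra–Gries counters [18] from vectors to matrices. Streaming methods exist for tubal rank [19] and Tucker rank [20], but they do not give a short sum of rank-one terms with guarantee (2). Wang et al. [21] sketch moment tensors for the power method, at a cost quadratic in the accuracy.

The closest result for (2) is by Karnin and Liberty [5], who balance tensor powers and obtain subsets of size $\tilde O(\sqrt d/\epsilon)$. For even $p$, guarantee (1) for subsets is an $\ell_p$ subspace embedding, and online Lewis weights give $\tilde O(d^{p/2}/\epsilon^2)$ rows [6]. Dai and Kosov [22] recently obtained the optimal dependence on $d$ for such embeddings. The signs in (1) matter: for odd $p$, estimating $\|Ax\|_p$ takes $\tilde\Omega(\epsilon^{-2})$ bits already in logarithmic dimension [23].

Our `Patch` loop is the greedy loop of Frieze and Kannan [24]. For tensors it gives error $\|\mathcal T\|_F/\sqrt\ell$ [25, 26]. Composing two approximation rates is a standard device [27], and the offline Corollary 4.2 composes this rate with (4). In a stream the sampling residual is not available to be corrected, and our algorithms are ways around that difficulty.

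Several other ingredients are borrowed. Greedy halving inside merge-and-reduce is as in [5], and the weights of `LewisFD` are those of [6]. Searching slices and then polarizing follows [28]. The recovery step of `TailSketch` is a small-ball argument [29], and counting sign patterns to bound rank goes back to [30].

## 4 Algorithms and Guarantees

A *search routine* takes a tensor $\mathcal R$ and returns a unit vector $x$. It is *accurate* if $|\mathcal R(x)|\ge\|\mathcal R\|/2$. Trying every point of a net is accurate. If $\mathcal R$ is given by $N$ terms, a net of their span suffices, and this has $p^{O(\min\{d,N\})}$ points.

### 4.1 `Patch` and `Halve`

> **Algorithm 1** `Patch`$(\tilde{\mathcal R},\theta,\Lambda)$
>
> 1. Set $\mathcal Z=0$.
> 2. Run the search routine on $\tilde{\mathcal R}-\mathcal Z$ to get $x$, and let $v=(\tilde{\mathcal R}-\mathcal Z)(x)$.
> 3. If $|v|\le\Lambda\theta$, return $\mathcal Z$. Otherwise add $\operatorname{sign}(v)\,\theta\,x^{\otimes p}$ to $\mathcal Z$ and go to step 2.

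The input may have a huge Frobenius norm. It only has to be spectrally close to a tensor whose Frobenius norm is small.

**Lemma 4.1.** Let $\Lambda\ge2$ and $\|\tilde{\mathcal R}-\mathcal R\|\le\Lambda\theta/4$. With any search routine, `Patch` adds at most $\|\mathcal R\|_F^2/(\Lambda\theta^2)$ terms, and $\|\mathcal R-\mathcal Z\|_F\le\|\mathcal R\|_F$. With an accurate routine, also $\|\tilde{\mathcal R}-\mathcal Z\|\le2\Lambda\theta$.

*Proof.* When a term is added, $\operatorname{sign}(v)(\mathcal R-\mathcal Z)(x)\ge\frac34\Lambda\theta$. So $\|\mathcal R-\mathcal Z\|_F^2$ drops by at least $\frac32\Lambda\theta^2-\theta^2\ge\Lambda\theta^2$. The last claim follows from the stopping rule. ∎

**Corollary 4.2.** Every tensor $\mathcal T$ is within spectral distance $4\|\mathcal T\|_*/\ell$ of a tensor of rank at most $2\ell$.

*Proof.* By (4), some $\mathcal Y$ of rank at most $\ell$ has $\|\mathcal T-\mathcal Y\|_F^2\le\|\mathcal T\|_*^2/\ell$. Add `Patch`$(\mathcal T-\mathcal Y,\|\mathcal T\|_*/\ell,2)$ to $\mathcal Y$. ∎

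This corollary cannot simply be iterated in a stream, since each use may multiply the nuclear norm by a constant. The next routine increases the total weight by a factor of only $1+1/\Lambda$.

> **Algorithm 2** `Halve`$(t_1,\dots,t_N;\Lambda)$, for atoms $t_i$ and even $N$
>
> 1. Set $\mathcal R=0$.
> 2. For each pair $(t_{2i-1},t_{2i})$, name its members $t,t'$ so that $\langle\mathcal R,t-t'\rangle\le0$. Keep $t'$ and add $t-t'$ to $\mathcal R$.
> 3. Compute $\mathcal Z=$ `Patch`$(\mathcal R,2,\Lambda)$. Return the kept atoms and the atoms of $\mathcal Z/2$.

**Lemma 4.3.** For $\Lambda\ge2$, `Halve` returns at most $\frac N2(1+\frac1\Lambda)$ atoms $t'_j$. With an accurate search routine,

$$\Big\|\sum_it_i-2\sum_jt'_j\Big\|\le4\Lambda.$$

*Proof.* Each pair increases $\|\mathcal R\|_F^2$ by at most $4$, so $\|\mathcal R\|_F^2\le2N$. The error tensor is $\mathcal R-\mathcal Z$. Apply Lemma 4.1 with $\theta=2$. ∎

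### 4.2 `TensorFD`

We keep a buffer $B_h$ for each integer $h$, whose atoms have weight $2^h$. The summary is $\hat{\mathcal T}=\sum_h2^h\sum_{t\in B_h}t$. Let $\Lambda=\lceil\log_{4/3}2n\rceil$. The capacity $N$ is fixed in Section 5.1.

> **Algorithm 3** `TensorFD`, on receiving a row $a\ne0$
>
> 1. Add $\|a\|^p$ to $W$. With $h=\lceil\log_2\|a\|^p\rceil$, insert $(2^{-h/p}a)^{\otimes p}$ into $B_h$.
> 2. While some $B_j$ has at least $N$ atoms, remove $N$ of them, apply `Halve`, and insert the result into $B_{j+1}$.
> 3. Empty every $B_j$ with $2^j\le\epsilon W/(8n)$.

**Theorem 4.4.** `TensorFD` is deterministic, makes $O(n)$ search calls in total, and satisfies (2) after every row.

(a) With an accurate search routine, it stores $O(\epsilon^{-1}\log^3n)$ terms. The constant depends on neither $p$ nor $d$.

(b) With the polynomial-time routine `SliceSearch` of Section 5.1, it stores $O_p(\epsilon^{-2+2/p}\log^5n)$ terms.

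### 4.3 `LewisFD`

For guarantee (1) we measure lengths in a metric that grows with the stream. Suppose we know $\gamma>0$ and $\kappa$ with $\|Ax\|_p\ge\gamma\|x\|$ for all $x$ and $\|A\|\le\kappa\gamma$. Starting from $M_0=\gamma^2I$, set

$$w_i=\min\{1,(a_i^TM_{i-1}^{-1}a_i)^{p/2}\},\qquad M_i=M_{i-1}+w_i^{1-2/p}a_ia_i^T.$$

`LewisFD` is `TensorFD` with two changes. It uses $w_i$ in place of $\|a_i\|^p$. At time $i$, it runs `Halve` in the coordinates $u\mapsto M_i^{-1/2}u$ and maps the result back.

**Theorem 4.5.** (a) For every $A$, some tensor of rank $O(d^{p/2}/\epsilon)$ satisfies (1).

(b) With an accurate search routine, `LewisFD` deterministically achieves (1) in one pass. It stores $M_i$ and $O\big((2d\log_2(1+\kappa^2))^{p/2}\epsilon^{-1}\log^3n\big)$ terms.

### 4.4 `SampleSketch`

Randomness removes the search. We never need to locate the directions in which a sample errs, because a linear sketch of its residual corrects all of them at once.

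Let $S$ be the matrix of Theorem 2.2(a) with $\alpha=\ell^{-1/2}$ and $\delta=(5p)^{-d}/200$. It has $O(d\ell\log p)$ rows and a seed of $O_p(d)$ words.

> **Algorithm 4** `SampleSketch`$(\ell)$
>
> 1. Maintain $S\mathcal T$ and, independently, the $\ell$-term sample $\mathcal Y$ of (4).
> 2. Return the tensor defined by
> $$\tilde{\mathcal T}(x)=\mathcal Y(x)+\langle S\mathcal T-S\mathcal Y,\;Sx^{\otimes p}\rangle.\tag{5}$$

**Theorem 4.6.** `SampleSketch` uses $O_p(d\ell)$ words and polynomial time per update or contraction. Each of the following holds with probability $0.99$.

(a) $\|\tilde{\mathcal T}-\mathcal T\|\le30W/\ell$.

(b) From the sketch, $O(\ell)$ accurate searches produce a tensor of rank at most $2\ell$ within $270W/\ell$ of $\mathcal T$.

(c) A variant with the same space and update time $O_p(d^2+d\ell\log\ell)$ reports $\mathcal T(x)$ within $15W\|x\|^p/\ell$, simultaneously for all $x$.

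### 4.5 `TailSketch`

Frequent Directions pays only for what lies outside the top $k$ components. To state this for tensors, define

$$\tau_k=\inf_{\operatorname{rank}\mathcal X\le k}\|\mathcal T-\mathcal X\|_*,\qquad\Delta_\ell=\inf_{\operatorname{rank}\mathcal X\le\ell}\|\mathcal T-\mathcal X\|_F.$$

For $p=2$ we have $\tau_k=\|A-A_k\|_F^2$. Let $G$ be independent of $S$ and have $m=O(d\ell\log p)$ independent rows, each with 4-wise independent entries $\pm1/\sqrt m$.

> **Algorithm 5** `TailSketch`$(\ell,\eta)$
>
> 1. Maintain $G\mathcal T$ and $S\mathcal T$.
> 2. Find $\mathcal Y$ of rank at most $\ell$ that minimizes $\|G\mathcal T-G\mathcal Y\|$ up to an additive $\eta$.
> 3. Form $\tilde{\mathcal T}$ by (5). Return $\hat{\mathcal T}$ of rank at most $2\ell$ that minimizes $\|\tilde{\mathcal T}-\hat{\mathcal T}\|$ up to an additive $\eta$.

The tolerance $\eta>0$ is arbitrary and does not affect the sketch. It is needed because the minima may not be attained. We claim no efficiency for steps 2 and 3.

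**Theorem 4.7.** `TailSketch` maintains $O_p(d\ell)$ words and supports deletions. With probability $0.99$, for all $0\le k<\ell$ and an absolute constant $C$,

$$\|\hat{\mathcal T}-\mathcal T\|\le C\Big(\frac{\Delta_\ell}{\sqrt\ell}+\eta\Big)\le C\Big(\frac{\tau_k}{\ell-k}+\eta\Big).$$

### 4.6 `KernelPatch`

This algorithm lists its terms in polynomial time. Like `KernelFilter` [4], it does linear algebra on tensor powers of the rows. It is described in Section 5.5.

**Theorem 4.8.** For every $p$, `KernelPatch` keeps $O_p(\epsilon^{-2})$ sampled rows during the stream. In randomized polynomial time it then outputs $O_p(\epsilon^{-4/3}\log\frac1\epsilon)$ terms that satisfy (2) with probability $0.99$.

### 4.7 Lower bounds

**Theorem 4.9.** Let $m_1=\min\{d^{p/2}/\epsilon,d^{p-1}\}$ and $m_2=\min\{1/\epsilon,d^{p-1}\}$. There is $c_p>0$ such that the following holds for $d\ge1/c_p$, $\epsilon\le c_p$ and $j\in\{1,2\}$.

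(a) For some $A$, every tensor satisfying guarantee $(j)$ has rank $\Omega_p(m_j)$.

(b) Any randomized data structure that, with probability $0.99$, answers all contractions with the error allowed in $(j)$ needs $\Omega_p(dm_j)$ bits.

Together with Corollary 4.2, Theorem 4.5(a) and the rank bound $2^pd^{p-1}$, this shows that the optimal number of terms is $\Theta_p(m_j)$.

## 5 Proofs

### 5.1 `TensorFD`

We first bound the total weight that passes through the buffers.

**Lemma 5.1.** At any time, let $c_h$ be the number of atoms inserted into $B_h$ so far. Then $\sum_hc_h\le4n$, every $h$ has $2^hc_h\le12W$, and $\sum_h2^hc_h\le12W(\log_2n+5)$.

*Proof.* Let $n_h$ count the input rows inserted directly into $B_h$, so that $\sum_hn_h2^h\le2W$. Put $\rho=\frac12(1+\frac1\Lambda)\le\frac34$. Lemma 4.3 gives $c_h\le n_h+\rho c_{h-1}$, and hence

$$c_h\le\sum_{j\le h}n_j\rho^{h-j}.$$

Summing over $h$ proves the first claim.

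Multiply the display by $2^h$. The terms with $h-j\le\Lambda$ contribute at most $(1+\frac1\Lambda)^\Lambda\cdot2W\le6W$. The others contribute at most $2^hn(3/4)^\Lambda\le2^{h-1}$, which is at most $2^hc_h/2$ when $c_h\ge1$. This proves the second claim.

In particular, $c_h=0$ when $2^h>12W$. At most $\log_2n+1$ levels have $12W/n<2^h\le12W$. The lower levels contribute at most $4n\cdot12W/n$ in total. This proves the third claim. ∎

We now define `SliceSearch` on a tensor $\mathcal R$.

1. Compute the left singular vectors $e_1,e_2,\dots$ of the $d\times d^{p-1}$ unfolding of $\mathcal R$, in decreasing order of singular value.
2. Among the matrices $\mathcal R(e_{j_1},\dots,e_{j_{p-2}},\cdot,\cdot)$, find one with the largest spectral norm $\mu$. This gives unit vectors with $|\mathcal R(y_1,\dots,y_p)|=\mu$.
3. Normalize the nonzero vectors $\sum_i\pm y_i$, and return the one that maximizes $|\mathcal R(x)|$.

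If $\mathcal R$ has $O(N)$ terms, all of this can be done in their span with $O(dN)$ words.

**Lemma 5.2.** The returned vector $x$ satisfies, for every integer $r\ge1$,

$$\|\mathcal R\|\le e^pr^{(p-2)/2}|\mathcal R(x)|+p\|\mathcal R\|_F/\sqrt r.$$

*Proof.* By (3), $|\mathcal R(x)|\ge\mu\,p!/p^p\ge e^{-p}\mu$.

Let $P$ project onto $e_1,\dots,e_r$, and let $z$ be a unit vector. In $\mathcal R(z,\dots,z)$, replace $z$ by $Pz$ in the first $p-2$ arguments, one at a time. Each replacement changes the value by at most the $(r+1)$-st singular value, which is at most $\|\mathcal R\|_F/\sqrt r$. The coordinates of $Pz$ have $\ell_1$ norm at most $\sqrt r$, so the final value is at most $r^{(p-2)/2}\mu$ in absolute value. ∎

*Proof of Theorem 4.4.* Suppose each call of `Halve` has error at most $E$. Level $h$ makes at most $c_h/N$ calls, each changing $\hat{\mathcal T}$ by at most $2^hE$. Step 3 discards at most $4n$ atoms in total, each of weight at most $\epsilon W/(8n)$. Lemma 5.1 gives

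$$\|\hat{\mathcal T}-\mathcal T\|\le\frac{12E(\log_2n+5)}N\,W+\frac{\epsilon W}2.$$

So (2) holds whenever $N\ge24E(\log_2n+5)/\epsilon$.

Between rows, the nonempty levels satisfy $\epsilon W/(8n)<2^h\le12W$. Either $n<N$, and we store at most $n$ atoms, or $1/\epsilon\le n$. In both cases we store $O(N\log n)$ atoms. There are at most $4n/N$ calls of `Halve`, each making at most $N$ searches.

For (a), $E=4\Lambda$, so $N=O(\epsilon^{-1}\log^2n)$ suffices.

For (b), when `Patch` stops, the residual has Frobenius norm at most $\sqrt{2N}$ and absolute value at most $2\Lambda$ at the returned vector. Lemma 5.2 with $r=\lceil N^{1/(p-1)}\rceil$ gives $E=O_p(\Lambda N^{(p-2)/(2p-2)})$. So $N=O_p((\epsilon^{-1}\log^2n)^{2-2/p})$ suffices. ∎

### 5.2 `LewisFD`

Write $\|x\|_M^2=x^TMx$. Hölder's inequality gives, for any weights $w_i\ge0$,

$$\sum_iw_i^{1-2/p}(a_i^Tx)^2\le\Big(\sum_iw_i\Big)^{1-2/p}\|Ax\|_p^2.\tag{6}$$

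*Proof of Theorem 4.5.* (a) Restricting to the row space, assume $A$ has rank $d$, and take $M$ from Theorem 2.6. The moment tensor of the rows $M^{-1/2}a_i$ has nuclear norm at most $d$. Apply Corollary 4.2 to it and map back. The error at $x$ is at most $(4d/\ell)\|x\|_M^p$, which by (6) is at most $(4d^{p/2}/\ell)\|Ax\|_p^p$.

(b) We have $a_i^TM_i^{-1}a_i\le w_i^{2/p}$. If $w_i<1$, this follows from $M_i\succeq M_{i-1}$. If $w_i=1$, it follows from $M_i\succeq a_ia_i^T$. So every inserted vector $u$ has $u^TM_i^{-1}u\le1$, and this remains true as $M_i$ grows.

Consequently, every call of `Halve` receives atoms in its own coordinates. Its error at $x$ is at most $4\Lambda\|x\|_{M_i}^p\le4\Lambda\|x\|_{M_n}^p$. A discarded atom has absolute value at most $\|x\|_{M_n}^p$. The proof of Theorem 4.4 with accuracy $\epsilon'$ therefore gives

$$|\hat{\mathcal T}(x)-\mathcal T(x)|\le\epsilon'\Big(\sum_iw_i\Big)\|x\|_{M_n}^p.$$

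Next,

$$\frac{\det M_i}{\det M_{i-1}}=1+w_i^{1-2/p}a_i^TM_{i-1}^{-1}a_i\ge1+w_i\ge2^{w_i}.$$

Since $M_n\preceq\gamma^2(1+\kappa^2)I$, we get $\sum_iw_i\le L:=d\log_2(1+\kappa^2)$. Here $L\ge1$ because $\kappa\ge1$. By (6) and the assumption on $\gamma$, we have $\|x\|_{M_n}^2\le2L^{1-2/p}\|Ax\|_p^2$. Taking $\epsilon'=\epsilon/(2L)^{p/2}$ proves (1). ∎

### 5.3 `SampleSketch`

**Lemma 5.3.** If $\mathcal Y$ is independent of $S$, then with probability $0.995$ the tensor (5) satisfies $\|\tilde{\mathcal T}-\mathcal T\|\le2\|\mathcal T-\mathcal Y\|_F/\sqrt\ell$.

*Proof.* Condition on $\mathcal R=\mathcal T-\mathcal Y$. Then

$$(\tilde{\mathcal T}-\mathcal T)(x)=\langle S\mathcal R,Sx^{\otimes p}\rangle-\langle\mathcal R,x^{\otimes p}\rangle.$$

Apply Theorem 2.2(a) at each of the at most $(5p)^d$ points of a net. ∎

*Proof of Theorem 4.6.* By (4) and Markov's inequality, $\|\mathcal R\|_F\le15W/\sqrt\ell$ with probability $0.995$. Lemma 5.3 then gives (a).

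For (b), add `Patch`$(\tilde{\mathcal T}-\mathcal Y,60W/\ell,2)$ to $\mathcal Y$. By (a), Lemma 4.1 applies with this $\mathcal R$. At most $\ell$ terms are added, and the error is at most $(240+30)W/\ell$.

For (c), use $O_p(d)$ independent TensorSketches with $\alpha=\ell^{-1/2}$, and report the median of the estimates (5). Call a sketch *bad for $x$* if

$$\big(\langle S\mathcal R,Sx^{\otimes p}\rangle-\mathcal R(x)\big)^2>\|\mathcal R\|_F^2\|x\|^{2p}/\ell.$$

For each $x$ this has probability at most $0.1$, and it is a polynomial inequality of degree $2p$ in $x$. By Theorem 2.1, with probability $0.999$ every $x$ has fewer than half of the sketches bad. The median then errs by at most $\|\mathcal R\|_F\|x\|^p/\sqrt\ell$. ∎

### 5.4 `TailSketch`

**Lemma 5.4.** With probability $0.999$, every $\mathcal D$ of rank at most $2\ell$ has $\|G\mathcal D\|\ge\|\mathcal D\|_F/7$.

*Proof.* Let $g$ be a row of $\sqrt m\,G$, and let $\mathcal D\ne0$. By 4-wise independence, $\mathbb E\langle g,\mathcal D\rangle^2=\|\mathcal D\|_F^2$ and $\mathbb E\langle g,\mathcal D\rangle^4\le3\|\mathcal D\|_F^4$. By the Paley–Zygmund inequality, the event $\langle g,\mathcal D\rangle^2>\|\mathcal D\|_F^2/2$ has probability at least $1/12$.

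Writing $\mathcal D=\sum_{j\le2\ell}c_jb_j^{\otimes p}$, this event is a polynomial inequality of degree $2p+2$ in $2\ell(d+1)$ parameters. By Theorem 2.1, it holds for at least $m/24$ rows, simultaneously for all such $\mathcal D$. So $\|G\mathcal D\|^2\ge\|\mathcal D\|_F^2/48$. ∎

*Proof of Theorem 4.7.* Fix $\mathcal X$ of rank at most $\ell$ with $\|\mathcal T-\mathcal X\|_F\le\Delta_\ell+\eta$. By Markov's inequality, $\|G(\mathcal T-\mathcal X)\|\le16(\Delta_\ell+\eta)$ with probability $0.996$. Lemma 5.4 and the choice of $\mathcal Y$ give

$$\|\mathcal Y-\mathcal X\|_F\le7\|G(\mathcal Y-\mathcal X)\|\le7\big(2\|G(\mathcal T-\mathcal X)\|+\eta\big).$$

Hence $F:=\|\mathcal T-\mathcal Y\|_F=O(\Delta_\ell+\eta)$.

Since $\mathcal Y$ is independent of $S$, Lemma 5.3 gives $\|\tilde{\mathcal T}-\mathcal T\|\le2F/\sqrt\ell$. By Lemma 4.1 with $\theta=F/\sqrt\ell$ and $\Lambda=2$, some tensor of rank at most $2\ell$ is within $4F/\sqrt\ell$ of $\mathcal T$. (If $F=0$, take $\mathcal Y$.) This tensor competes in step 3, so $\|\hat{\mathcal T}-\mathcal T\|\le8F/\sqrt\ell+\eta$. The three failure probabilities sum to $0.01$.

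Finally, subtract any tensor of rank at most $k$ from $\mathcal T$ and apply (4) with $\ell-k$ samples. This gives $\Delta_\ell\le\tau_k/\sqrt{\ell-k}$. ∎

### 5.5 `KernelPatch`

*Proof of Theorem 4.8.* Scale so that $W=1$. Let $r\ge2$ be a power of two and $N=r^3$. Draw the sample $\mathcal Y=\frac1N\sum_{i\le N}u_i^{\otimes p}$ of (4), whose expected error is at most $r^{-3/2}$.

Let $P$ project onto the top $r$ eigenvectors of $\sum_iu_iu_i^T$, with $P=I$ if $r\ge d$. Set

$$v_i=u_i-Pu_i,\qquad\phi_{ij}=(Pu_i)^{\otimes j}\otimes u_i^{\otimes(p-1-j)}.$$

Telescoping gives

$$\mathcal Y(x)=\frac1N\sum_i\langle Pu_i,x\rangle^p+\sum_{j=0}^{p-1}\frac1N\sum_i\langle v_i,x\rangle\langle\phi_{ij},x^{\otimes(p-1)}\rangle.\tag{7}$$

The first sum lives in at most $r$ dimensions, and we thin it as in [5]. Given $N'$ atoms of weight $1/N'$, pair them and apply Theorem 2.3 to the halved differences. From each pair, keep the member selected by its sign and double its weight. The error at a fixed unit vector is $O(1/N')$-subgaussian. Taking the maximum over a net of size $(5p)^r$, the expected spectral error is $O_p(\sqrt r/N')$. Repeating until $r^2$ atoms remain has total expected error $O_p(r^{-3/2})$.

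For each $j$, apply Theorem 2.4 to the $\phi_{ij}$ with $\lambda=r$ and $\delta=1/(1000p)$. This keeps $O_p(r^2\log r)$ of them in expectation. Let $\Pi_j$ project onto their span, and replace every $\phi_{ij}$ in (7) by $\Pi_j\phi_{ij}$. For a unit vector $x$,

$$\sum_i\langle v_i,x\rangle^2\le N/r=r^2,\qquad\sum_i\langle\phi_{ij},(I-\Pi_j)x^{\otimes(p-1)}\rangle^2\le r.$$

By Cauchy–Schwarz, the replacement changes the $j$-th sum by at most $r^{3/2}/N=r^{-3/2}$.

Now expand each $\Pi_j\phi_{ij}$ in the kept vectors and collect terms. Each kept $\phi$ contributes $\langle\phi,x^{\otimes(p-1)}\rangle$ times one linear form. This is a product of $p$ linear forms, which polarization writes with at most $2^p$ terms.

By Markov's inequality, with probability $0.99$ we have $O_p(r^2\log r)$ terms and error $O_p(r^{-3/2})$. Take $r=\Theta_p(\epsilon^{-2/3})$. ∎

### 5.6 Lower bounds

We encode $\Omega(md)$ bits in $m$ rows so that constant spectral error reveals most of them.

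*Proof of Theorem 4.9.* Let $s=\lfloor d/2\rfloor$. Let $1\le m\le c\,d^{p-1}$ for a small constant $c=c(p)$, and put $K=ms$.

**The instance.** Draw $u_1,\dots,u_m$ uniformly from $\{\pm s^{-1/2}\}^s$. For $i\ne l$, Khintchine's inequality gives $\mathbb E\langle u_i,u_l\rangle^{2p-2}\le(2p/s)^{p-1}$. By Markov's inequality and Theorem 2.5, we can fix these vectors so that

$$\sum_{i\ne l}\langle u_i,u_l\rangle^{2p-2}\le\frac m{400},\qquad\sum_i|u_i^Tx|^p\le C_p\Big(1+\frac m{d^{p/2}}\Big)\|x\|^p.$$

For $V\in\{\pm1\}^{m\times s}$, let $A_V$ have rows $(u_i,V_i/\sqrt s)$, padded with a zero if $d$ is odd. Let $\mathcal T_V$ be its moment tensor. Here $W=2^{p/2}m$.

**Decoding.** Put $y_l=(u_l,0)$ and $f_j=(0,e_j)$. For a tensor $\mathcal R$, define the $m\times s$ matrix

$$\Gamma(\mathcal R)_{lj}=\sqrt s\;\mathcal R(y_l,\dots,y_l,f_j).$$

By Banach's theorem each row has norm at most $\sqrt s\,\|\mathcal R\|$, so $\|\Gamma(\mathcal R)\|_F\le\sqrt K\|\mathcal R\|$. Moreover,

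$$\Gamma(\mathcal T_V)_{lj}=V_{lj}+\sum_{i\ne l}\langle u_i,u_l\rangle^{p-1}V_{ij}.$$

For uniform $V$ this gives $\mathbb E\|\Gamma(\mathcal T_V)-V\|_F^2\le K/400$. Call $V$ *good* if

$$\|\Gamma(\mathcal T_V)-V\|_F\le0.1\sqrt K\quad\text{and}\quad\|A_Vx\|_p^p\le C'_p\Big(1+\frac m{d^{p/2}}\Big)\|x\|^p\text{ for all }x.$$

By Markov's inequality and Theorem 2.5, at least half of all $V$ are good.

Suppose $V$ is good and $\|\hat{\mathcal T}-\mathcal T_V\|\le0.1$. Then $\|\Gamma(\hat{\mathcal T})-V\|_F^2\le0.04K$, so the signs of $\Gamma(\hat{\mathcal T})$ differ from $V$ in at most $0.04K$ entries. The binary entropy of $0.04$ is below $1/4$. Hence one sign vector serves at most $2^{K/4}$ matrices $V$.

**Parameters.** Take $m=\lfloor c'm_j\rfloor$ for a small constant $c'=c'(p)$. For good $V$ and $\epsilon\le c_p$, guarantee $(j)$ then allows error at most $0.05$ on the unit sphere.

**(a)** Suppose every good $V$ has an approximation of rank at most $r$. The entries of $\Gamma(\sum_{i\le r}c_ib_i^{\otimes p})$ are $K$ polynomials of degree $p+1$ in $v=r(d+1)$ variables. They must take at least $2^{3K/4-1}\ge2^{K/2}$ sign vectors. By Theorem 2.1, either $v>K$ or $8e(p+1)K/v\ge2^{K/(2v)}$. In both cases $K/v=O(\log p)$, so $r=\Omega(m/\log p)$.

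**(b)** Fix the random coins so that the data structure succeeds on at least half of the good $V$. If two such matrices $V,V'$ lead to the same state, then $\|\mathcal T_V-\mathcal T_{V'}\|\le0.1$. So each state serves at most $2^{K/4}$ of them, and there are at least $2^{3K/4-2}$ states. ∎

## 6 Applications

### 6.1 Latent Variable Modeling

Perturbation bounds for the tensor power method depend on the spectral error of the whitened moment tensor [3]. For data with bounded directional moments, our space is linear in the reciprocal of that error, whereas norm sampling is quadratic.

**Corollary 6.1.** Suppose $\frac1n\sum_i|a_i^Tx|^p\le B\|x\|^p$ for all $x$, and let $0<\delta\le B$. With $O_p(Bd^{p/2+1}/\delta)$ words and polynomial time, `SampleSketch` gives $\|\tilde{\mathcal T}/n-\mathcal T/n\|\le\delta$ with probability $0.99$.

*Proof.* For uniform $x\in\{\pm1\}^d$, Jensen's inequality gives $\|a_i\|^p\le\mathbb E|a_i^Tx|^p$. So $W\le nBd^{p/2}$, and Theorem 4.6(a) applies. ∎

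### 6.2 Kernel Sums

The proof of Theorem 4.4(a) uses nothing about $u\mapsto u^{\otimes p}$ except that atoms lie in the unit ball of a Hilbert space.

**Corollary 6.2.** Let $\mathsf k$ be a positive semidefinite kernel on any set, with $\mathsf k(u,u)\le1$. Suppose we have a routine that maximizes $|\sum_jc_j\mathsf k(b_j,\cdot)|$ within a factor of two. Then a deterministic one-pass algorithm maintains $O(\epsilon^{-1}\log^3n)$ points $b_j$ and real weights $c_j$ such that

$$\sup_x\Big|\sum_jc_j\mathsf k(b_j,x)-\sum_i\mathsf k(a_i,x)\Big|\le\epsilon n.$$

*Proof.* Let $\varphi$ be a feature map for $\mathsf k$. Take the atoms to be $\pm\varphi(u)$, define $\mathcal R(x)=\langle\mathcal R,\varphi(x)\rangle$, and give each input weight one. Lemmas 4.1, 4.3 and 5.1, and the proof of Theorem 4.4(a), hold unchanged. ∎

For the Gaussian kernel in high dimension, a subset of the input needs $\Omega(\epsilon^{-2})$ points [31].

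## 7 Conclusion

Moment tensors of every order can be summarized in a stream at the rate that Frequent Directions achieves for matrices. Sampling leaves a residual of small Frobenius norm, and either a few new rank-one terms or a linear sketch removes its large contractions.

Three questions remain open for $p\ge3$:

- Can $\tilde O(1/\epsilon)$ terms be listed in polynomial time?
- Are the logarithms in `TensorFD` necessary?
- Can any deterministic algorithm with comparable space achieve the tail bound?

## References

[1] E. Liberty. Simple and deterministic matrix sketching. KDD, 2013.

[2] M. Ghashami, E. Liberty, J. M. Phillips, D. P. Woodruff. Frequent Directions: simple and deterministic matrix sketching. SIAM J. Comput., 2016.

[3] A. Anandkumar, R. Ge, D. Hsu, S. M. Kakade, M. Telgarsky. Tensor decompositions for learning latent variable models. JMLR, 2014.

[4] R. Chhaya, J. Choudhari, A. Dasgupta, S. Shit. Streaming coresets for symmetric tensor factorization. arXiv:2006.01225, 2020.

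[5] Z. Karnin, E. Liberty. Discrepancy, coresets, and sketches in machine learning. COLT, 2019.

[6] D. P. Woodruff, T. Yasuda. Online Lewis weight sampling. SODA, 2023.

[7] S. Banach. Über homogene Polynome in $(L^2)$. Studia Math., 1938.

[8] G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, 1980–81.

[9] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. Trans. AMS, 1968.

[10] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning, 1995.

[11] V. Vapnik, A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. Theory Probab. Appl., 1971.

[12] K. L. Clarkson, D. P. Woodruff. Numerical linear algebra in the streaming model. STOC, 2009.

[13] H. Avron, H. Nguyen, D. P. Woodruff. Subspace embeddings for the polynomial kernel. NIPS, 2014.

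[14] N. Bansal, D. Dadush, S. Garg, S. Lovett. The Gram–Schmidt walk: a cure for the Banaszczyk blues. STOC, 2018.

[15] M. B. Cohen, C. Musco, C. Musco. Input sparsity time low-rank approximation via ridge leverage score sampling. SODA, 2017.

[16] G. Bennett, V. Goodman, C. Newman. Norms of random matrices. Pacific J. Math., 1975.

[17] D. R. Lewis. Finite dimensional subspaces of $L_p$. Studia Math., 1978.

[18] J. Misra, D. Gries. Finding repeated elements. Sci. Comput. Program., 1982.

[19] Q. Yi, C. Wang, K. Wang, Y. Wang. Effective streaming low-tubal-rank tensor approximation via Frequent Directions. arXiv:2108.10129, 2021.

[20] Y. Sun, Y. Guo, C. Luo, J. Tropp, M. Udell. Low-rank Tucker approximation of a tensor from streaming data. arXiv:1904.10951, 2019.

[21] Y. Wang, H.-Y. Tung, A. Smola, A. Anandkumar. Fast and guaranteed tensor decomposition via sketching. NIPS, 2015.

[22] F. Dai, E. Kosov. Equal-weight sampling discretization of $L_p$ norms for $p>2$. arXiv:2612.13782, 2026.

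[23] Y. Li, R. Wang, D. P. Woodruff. Tight bounds for the subspace sketch problem with applications. SIAM J. Comput., 2021.

[24] A. Frieze, R. Kannan. Quick approximation to matrices and applications. Combinatorica, 1999.

[25] W. Fernandez de la Vega, M. Karpinski, R. Kannan, S. Vempala. Tensor decomposition and approximation schemes for constraint satisfaction problems. STOC, 2005.

[26] A. A. Ergür, J. Rebollo Bueno, P. Valettas. Approximate real symmetric tensor rank. arXiv:2207.12529, 2022.

[27] V. Temlyakov. *Greedy Approximation.* Cambridge University Press, 2011.

[28] S. He, Z. Li, S. Zhang. Approximation algorithms for homogeneous polynomial optimization with quadratic constraints. Math. Program., 2010.

[29] V. Koltchinskii, S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. IMRN, 2015.

[30] N. Alon, P. Frankl, V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. FOCS, 1985.

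[31] J. M. Phillips, W. M. Tai. Improved coresets for kernel density estimates. SODA, 2018.
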